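# Depth and the Polynomial-Time Estimation Rate in Dense Hyperbolic Latent Position Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic latent position models describe a binary array by row effects, column effects, and a Gromov product that records common ancestry. Their known rates concern posteriors and global optima, with no guarantee that these can be computed. We study estimation in polynomial time when the array is fully observed, the dimension is fixed, the link is logistic or probit, and the main effects and interaction are bounded. For an $n\times n$ array with arbitrary positions of depth at most $R\ge1$, a recursive spectral estimator attains mean squared error $n^{-1+o(1)}\min(R,\sqrt n)$ for the probability matrix and the hierarchy signal. Under the planted clique conjecture, this exponent is optimal for every $R=n^a$ with $a>0$. Unrestricted computation attains $O(\log n/n)$ at all these depths. The upper bound also gives the rate $n^{-1+o(1)}$ for bounded Euclidean distance models with main effects.

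## 1 Introduction

A table of test responses or roll-call votes is an array $Y\in\{0,1\}^{n\times m}$. Its rows and columns differ in overall propensity, and the remaining interaction often follows a hierarchy of topics. The HELPI model of You (2026) places both types of object in hyperbolic space and sets

$$
\Pr(Y_{ij}=1)=H\{\alpha_i+\beta_j+\lambda\,(z_i\mid w_j)_o\}.
$$

Here $H$ is a link function, and the Gromov product $(z_i\mid w_j)_o$ plays the role of the depth of the last common ancestor.

You proves that, at bounded depth, the posterior and the global variational optimum have squared error of order $(n+m)\log(nm)/(nm)$. The algorithm in that paper is a local search, which the theorems do not cover. This leaves two questions. Can an efficient algorithm reach that rate? Does the answer change for deep hierarchies, which are the reason for using hyperbolic space?

We answer both up to subpolynomial factors, for complete arrays with fixed dimension and bounded predictors. For $n=m$ and maximal depth $R$, the mean squared errors are as follows.

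| Depth | Unrestricted computation | Polynomial time |
|---|---|---|
| $R=n^{o(1)}$ | $n^{-1+o(1)}$ | $n^{-1+o(1)}$ |
| $R=n^a$, $0<a<1/2$ | $n^{-1+o(1)}$ | $n^{-1+a+o(1)}$ |
| $R=n^a$, $a\ge1/2$ | $n^{-1+o(1)}$ | $n^{-1/2+o(1)}$ |

The upper bounds are unconditional and assume no sampling law or separation for the positions. The two lower bounds with $a>0$ in the last column assume the planted clique conjecture.

The main work is the upper bound. The distance kernel is singular where a row meets a column, so the probability matrix is not of low rank. It does have low numerical rank on geometrically separated blocks, but the geometry is unknown. We show that balanced cuts in a graph built from a resolvent of the data produce blocks with few singular values above the noise. Such blocks could still hide a large signal below the noise, as block models with many small communities do. We prove that in hyperbolic space the hidden signal is at most proportional to the depth.

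Section 2 gives background, and Section 3 defines the model class. Section 4 presents the estimator, Section 5 states the results, and Section 6 discusses their scope. Proofs are in the supplementary material.

## 2 Background

### 2.1 Related work

Latent distance models go back to Hoff, Raftery and Handcock (2002), and Jeon et al. (2021) add respondent and item effects. For hyperbolic models, Li, Xu and Zhu (2023) analyze the global likelihood maximizer on a bounded parameter set, and You (2026) treats the bipartite model with main effects. Ma, Ma and Yuan (2020) give efficient rate-optimal methods for inner-product models, whose predictors have low rank. Singular value thresholding applies more generally (Chatterjee, 2015; Xu, 2018), but its guarantees for kernels of finite smoothness are polynomially slower than $1/n$. Huang, Jiradilok and Mossel (2026) recover latent distances in general spaces under regularity conditions on the sampling measure. We know of no earlier polynomial-time estimator with error $n^{-1+o(1)}$ for a distance model with main effects and arbitrary positions.

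Luo and Gao (2024) prove low-degree lower bounds for block model estimation. Our reduction borrows from Kothari et al. (2023) the idea of hiding one unknown clique among many known ones. It must also simulate the weak information that the geometry gives about membership in the unknown clique.

Low-rank expansions on separated blocks come from multipole and hierarchical matrix methods (Greengard and Rokhlin, 1987; Hackbusch, 1999). Gavish and Coifman (2012) and Yu et al. (2017) organize matrices hierarchically without coordinates. The smallest-ball arguments below follow Har-Peled (2011), and the resolvent identities are standard in random matrix theory.

### 2.2 Hyperbolic geometry in half-space coordinates

We take $\mathbb H^p=\{x\in\mathbb R^p:t_x>0\}$, where the height $t_x$ is the last coordinate, with root $o=(0,\ldots,0,1)$. Let $|\cdot|$ be the Euclidean norm and $\bar y$ the reflection of $y$ in the boundary. The distance satisfies

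$$
\sinh\frac{d(x,y)}2=\frac{|x-y|}{2\sqrt{t_xt_y}}.
$$

It is convenient to work with

$$
g(x,y)=\log\frac{|x-y|+|x-\bar y|}{2}=\tfrac12\{d(x,y)+\log t_x+\log t_y\}.
$$

The Gromov product is then

$$
(z\mid w)_o=\tfrac12\{d(o,z)+d(o,w)-d(z,w)\}=g(z,o)+g(o,w)-g(z,w). \tag{1}
$$

All balls below are Euclidean, and $T\mathsf B$ is the concentric dilation of a ball $\mathsf B$ by the factor $T$.

## 3 Model and parameter class

Fix $p\ge2$ and $B\ge1$, and let $H$ be the logistic or standard normal distribution function. The entries of $Y$ are independent, with

$$
Y_{ij}\sim\operatorname{Bernoulli}(P_{ij}),\qquad P_{ij}=H(\eta_{ij}),\qquad \eta_{ij}=\alpha_i+\beta_j+\lambda(z_i\mid w_j)_o .
$$

Let $r$ be the largest distance from $o$ to a position. For $R\ge1$, let $\mathcal P(R)$ be the closure of the set of matrices $P$ with

$$
r\le R,\qquad |\alpha_i|,|\beta_j|\le B,\qquad \lambda\ge0,\qquad \lambda r\le B. \tag{2}
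$$

Thus $|\eta_{ij}|\le3B$. Following You (2026), the hierarchy signal $\mathcal H$ is the matrix $H^{-1}(P)$ with its row and column means removed.

For fixed $R$ and suitable $B$, this class contains the truths in You's contraction theorem. By rescaling, (2) also describes positions within distance one of the root in a space of curvature at least $-R^2$. Letting $r\to0$ shows that $\mathcal P(1)$ contains the Euclidean models

$$
\eta_{ij}=\alpha_i+\beta_j-\gamma|x_i-y_j|,\qquad |x_i|,|y_j|\le1,\quad |\alpha_i|,|\beta_j|\le B/2,\quad 0\le\gamma\le B/2.
$$

Rows and columns are both called nodes, and $N=n+m$. A block is a product $I\times J$ of a row set and a column set, and its size is $s=|I|+|J|$. We write $\sigma_l$ for singular values and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Constants $c,C$ depend only on $p$ and $B$ and may change from line to line.

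## 4 Computation

Let $q$ be the smallest odd integer with $q^3\ge\log_2N$, and put

$$
\Gamma=2^{q^2},\qquad \zeta_s=10\sqrt{s\log N},\qquad \Delta=\exp\{(\log N)^{5/6}\}.
$$

Then $\Gamma^q\ge N$, while $\Gamma=\Delta^{o(1)}$ and $\Delta=N^{o(1)}$.

We use the following result of Leighton and Rao (1999). Given nonnegative weights on the pairs of $s$ nodes, one can find in polynomial time a cut with at least $s/4$ nodes on each side. Its weight is at most $C\log s$ times the least weight of a cut with at least $s/3$ nodes on each side.

**Algorithm 1 (Recursive resolvent partitioning).** Start with the whole array at level $\theta=N$. Treat a nonempty block $I\times J$ at level $\theta$ as follows.

1. If $\min(|I|,|J|)=1$ or $\theta<\Gamma^3\zeta_s$, the block is terminal. Keep the singular components of $Y_{IJ}$ with singular value above $\zeta_s$, and clip the entries to $[0,1]$. This is $\widehat P_{IJ}$.
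2. Otherwise form the matrices, indexed by the nodes of the block,
$$
\mathbf Y=\begin{pmatrix}0&Y_{IJ}\\Y_{IJ}^\top&0\end{pmatrix},\qquad \Psi=\{(\mathbf Y/\theta)^q-\mathrm i\}^{-1},\qquad \mathrm i=\sqrt{-1}.
$$
3. Compute the Leighton–Rao cut $(A,A^c)$ for the weights $|\Psi_{uv}|^2$.
4. Treat the diagonal children $(I\cap A)\times(J\cap A)$ and $(I\cap A^c)\times(J\cap A^c)$ at level $\theta$. Treat the two off-diagonal children at level $2^{-q}\theta$.

The algorithm does not use $p$, $B$, $R$, $\lambda$ or the link. To estimate the hierarchy signal, clip $H^{-1}(\widehat P)$ to $[-3B,3B]$ and remove row and column means. Call the result $\widehat{\mathcal H}$. As usual, a singular value decomposition counts as a polynomial-time operation.

## 5 Theory

### 5.1 Risk of the recursive estimator

**Theorem 5.1 (Polynomial-time risk).** *Algorithm 1 runs in time polynomial in $N$. For all $n,m$, all $R\ge1$ and all $P\in\mathcal P(R)$, with probability at least $1-N^{-10}$,*

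$$
\|\widehat P-P\|_F^2+\|\widehat{\mathcal H}-\mathcal H\|_F^2\le \Delta^C\,N\min\{R,\sqrt{\min(n,m)}\}.
$$

For $R=N^{o(1)}$, the error per entry is $N^{o(1)}(n+m)/(nm)$. This matches You's posterior rate up to the subpolynomial factor.

The theorem rests on two deterministic statements. Call $P$ *regular* if it arises from parameters satisfying (2) with $N$ distinct positions. Regular matrices are dense in $\mathcal P(R)$. Put $k_*=\Gamma^{5p+9}$, and let $N$ exceed a constant.

**Proposition 5.1 (The partition).** *Each node belongs to at most $\Delta$ of the blocks visited by Algorithm 1. Suppose that $P$ is regular and*

$$
\|(Y-P)_{IJ}\|\le\zeta_s/2\quad\text{for every block.} \tag{3}
$$

*Then every terminal block satisfies $\sigma_{k_*+1}(P_{IJ})\le2\Gamma^3\zeta_s$.*

Proposition 5.1 controls the large singular values. The next result controls the total size of the small ones, and it is the only place where depth enters.

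**Proposition 5.2 (The spectral tail).** *Let $P$ be regular with $r\le N$. If a block satisfies $\sigma_{k_*+1}(P_{IJ})\le\theta$ for some $\theta\ge1$, then*

$$
\mathcal E_\theta(P_{IJ}):=\sum_l\min\{\sigma_l(P_{IJ}),\theta\}^2\le\Delta^C(1+r)\,\theta^2 .
$$

### 5.2 Statistical and computational limits

A routine counting argument gives the benchmark without a time constraint.

**Proposition 5.3 (Unrestricted computation).** *For $n=m\ge2$ and $1\le R\le e^n$,*

$$
\frac cn\le\inf_{\widetilde P}\sup_{P\in\mathcal P(R)}\frac{\mathbb E\|\widetilde P-P\|_F^2}{n^2}\le\frac{C\log n}{n}.
$$

**Assumption 5.1 (Planted clique).** Let $0<\varepsilon<1/2$. No randomized polynomial-time test distinguishes the random graph $G(v,1/2)$ from the same graph with a clique planted on $\lceil v^{1/2-\varepsilon}\rceil$ random vertices, with both error probabilities tending to zero.

**Theorem 5.2 (Computational lower bound).** *Let $n=m$ and $R=n^a$ with $a>0$, and let $\delta>0$. Under Assumption 5.1, no randomized polynomial-time estimator satisfies*

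$$
\sup_{P\in\mathcal P(R)}n^{-2}\,\mathbb E\|\widetilde P-P\|_F^2\le n^{-1-\delta}\min(R,\sqrt n)
$$

*for all large $n$. The same holds for estimation of $\mathcal H$.*

Theorem 5.1, Proposition 5.3 and Theorem 5.2 together give the table in Section 1 for the probability matrix.

## 6 Discussion

At subpolynomial depth, the nonconvex likelihood of HELPI does not change the exponent attainable in polynomial time. At polynomial depth, the space can hold many small communities whose relative positions are too faint to help find them. Under the planted clique conjecture, the resulting loss is the factor $\min(R,\sqrt n)$.

These results concern exponents. The factor $\Delta^C$ is large, and with the stated constants Algorithm 1 makes no split at practical sample sizes. Whether a polylogarithmic factor is attainable remains open. The lower bound is proved only for square arrays. Sparse arrays, unbounded predictors, missing entries and growing dimension are not covered.

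---

# Supplementary Material

In Sections S1 to S3, $P$ is regular and $N$ exceeds a constant. We use Warren's bound in the form given by Pollack and Roy (1993): $S\ge1$ real polynomials of degree at most two in $v$ variables realize at most $(CS)^v$ sign patterns, zeros included.

## S1 Geometry lemmas

By (1) and $|\log t_x|\le d(o,x)$,

$$
\eta_{ij}=\tilde\alpha_i+\tilde\beta_j-\lambda g(z_i,w_j),\qquad |\tilde\alpha_i|,|\tilde\beta_j|\le2B.
$$

The positions have heights at least $e^{-r}$ and Euclidean diameter at most $\ell_0=2\sinh r$. For $0\le\ell\le\ell_0$ define

$$
u_\ell=\sqrt{|x-y|^2+\ell^2},\qquad v_\ell=\sqrt{|x-\bar y|^2+\ell^2},\qquad g_\ell=\log\frac{u_\ell+v_\ell}2 .
$$

At any two positions, $|g|\le2r$ and $0\le g_\ell-g\le\log(1+\ell e^r)\le2r$. Since $\ell_0e^r=e^{2r}-1$ and $\lambda r\le B$, we obtain

$$
\lambda|g_\ell|\le C,\qquad \lambda u_\ell/v_\ell\le\lambda\min(1,\ell_0e^r)\le C. \tag{S1}
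$$

Call a matrix *smooth* if it is entrywise within $N^{-10}$ of a matrix of rank at most $D=C(\log N)^{p+1}$.

**Lemma S1.1 (Separated blocks).** *There is a constant $C_0\ge1$ with the following property. Suppose the rows in $I$ lie within $\rho$ of a position $x$, and $u_\ell(x,w_j)\ge C_0\rho$ for all $j\in J$. Then the matrix $H\{\tilde\alpha_i+\tilde\beta_j-\lambda g_\ell(z_i,w_j)\}$ is smooth on $I\times J$. The same holds with rows and columns exchanged.*

*Proof.* Fix $j$, and let $u\le v$ be the values of $u_\ell,v_\ell$ at $(x,w_j)$. Let $z$ range over the complex polydisc of radius $2\rho$ about $x$. The polynomials $u_\ell^2$ and $v_\ell^2$ change by factors $1+O(\rho/u)$ and $1+O(\rho/v)$. For large $C_0$ their square roots are therefore holomorphic and change by $O(\rho)$. By (S1), $\lambda g_\ell$ changes by $O(\lambda\rho/v)=O(1/C_0)$, which we may take to be at most one.

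Split the rows into $O(1)$ groups in which $\tilde\alpha_i$ is within $1/2$ of a fixed number. Let $\tilde\alpha$ range over the unit disc about that number. The argument of $H$ stays in a fixed compact subset of the strip $|\operatorname{Im}|\le2$, where both links are holomorphic. By Cauchy's estimates, the Taylor polynomial in $(\tilde\alpha,z)$ of degree $C\log N$ in each variable has error at most $N^{-10}$ at the rows of the group. Each monomial contributes rank one. ∎

**Lemma S1.2 (Most entries lie in smooth blocks).** *For $\kappa\ge1$, every $a\times b$ submatrix of $P$ can be partitioned into at most $4\kappa$ smooth blocks and at most $Cab/\kappa$ other entries.*

*Proof.* If $\min(a,b)\le\kappa$, use single rows or single columns. Otherwise take a smallest ball $\mathsf B$ containing more than $a/\kappa$ of the remaining rows or more than $b/\kappa$ of the remaining columns. Its radius is positive. The ball $\mathsf B'=(2C_0+1)\mathsf B$ is covered by $O(1)$ balls smaller than $\mathsf B$, so it contains $O(a/\kappa)$ remaining rows and $O(b/\kappa)$ remaining columns.

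By Lemma S1.1, the entries joining $\mathsf B$ to remaining nodes outside $\mathsf B'$ form two smooth blocks. Only $O(ab/\kappa^2)$ other remaining entries meet $\mathsf B$. Delete the nodes in $\mathsf B$ and repeat. There are at most $2\kappa$ steps, after which at most $ab/\kappa^2$ entries remain. ∎

For a block, let $\mathbf P$ be formed from $P_{IJ}$ in the same way as $\mathbf Y$ from $Y_{IJ}$.

**Lemma S1.3 (A balanced cut with a thin margin).** *For a block of size $s\ge4$ and $0<\epsilon<1$, there are symmetric matrices $\mathbf S,\mathbf L$ with*

$$
\|\mathbf P-\mathbf S-\mathbf L\|\le1,\qquad \operatorname{rank}\mathbf L\le C\epsilon^{-p}D.
$$

*There are also random node sets $A$ and $M$ such that $s/3\le|A|\le2s/3$, each node lies in $M$ with probability at most $Cq\epsilon$, and $\mathbf S^q$ vanishes on $(A\setminus M)\times A^c$.*

*Proof.* Let $\mathsf B$ be a smallest ball containing at least $s/3$ nodes, and let $\rho>0$ be its radius. Partition the nodes in $3\mathsf B$ into at most $C\epsilon^{-p}$ ordered groups, each within $\epsilon\rho/C_0$ of a designated member. For each group, remove the entries that join it to nodes outside earlier groups and farther than $\epsilon\rho$ from that member. They form two smooth blocks and their transposes. Let $\mathbf L$ collect the low-rank approximations of these blocks, and let $\mathbf S$ be what remains of $\mathbf P$. A nonzero entry of $\mathbf S$ with an endpoint in $3\mathsf B$ joins nodes at most $2\epsilon\rho$ apart.

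Take a uniformly shifted grid of cubes of diameter $\rho$. Each cube contains fewer than $s/3$ nodes. Hence some union of cubes meeting $\mathsf B$ contains between $s/3$ and $2s/3$ nodes, and these nodes form $A$. Let $M$ consist of the nodes within $2q\epsilon\rho$ of a grid hyperplane. A walk of $q$ steps along nonzero entries of $\mathbf S$ that starts in $A\setminus M$ cannot leave its cube. ∎

## S2 Analysis of the partition

**Lemma S2.1 (Resolvent weight across a margin).** *Let $X$ be real symmetric with index set $A_1\sqcup M\sqcup A_2$, and suppose $X_{A_1A_2}=0$. Put*

$$
\Psi=(X-\mathrm i)^{-1},\qquad \varsigma=\sum_{v\in M}\{X^2(1+X^2)^{-1}\}_{vv}.
$$

*For the weights $|\Psi_{uv}|^2$, every cut separating $A_1$ from $A_2$ has weight at most $7\varsigma$.*

*Proof.* Let $Q=(1+X^2)^{-1}$, so that $\Psi\Psi^*=\operatorname{Im}\Psi=Q$ and $\|\Psi\|\le1$. For each $v$,

$$
\sum_{u\ne v}|\Psi_{uv}|^2\le Q_{vv}-Q_{vv}^2\le1-Q_{vv}.
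$$

Thus the pairs meeting $M$ have total weight at most $\varsigma$.

The matrix $\Psi_{MM}$ has positive definite imaginary part $Q_{MM}$, so it is invertible. The matrix $1-Q_{MM}$ is positive semidefinite with trace $\varsigma$. Hence $|x^*\Psi_{MM}x|\ge|x|^2/2$ on a subspace of codimension at most $2\varsigma$. It follows that $\Psi_{MM}^{-1}$ is a matrix of rank at most $2\varsigma$ plus a matrix of norm at most two.

The restriction of $X-\mathrm i$ to $A_1\cup A_2$ is block diagonal, and its inverse is the Schur complement of $\Psi_{MM}$ in $\Psi$. Therefore

$$
\Psi_{A_1A_2}=\Psi_{A_1M}\Psi_{MM}^{-1}\Psi_{MA_2}.
$$

This matrix is within Frobenius distance $2\sqrt\varsigma$ of rank $2\varsigma$, and its operator norm is at most one. So $\|\Psi_{A_1A_2}\|_F^2\le6\varsigma$. ∎

Define the soft count of singular values

$$
\Phi_\theta(X)=\sum_l\min\{1,\sigma_l(X)/\theta\}^{2q}.
$$

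It does not increase on passing to a submatrix.

**Lemma S2.2 (One split).** *Assume (3). Suppose a block is split at level $\theta$, and $\Phi_\theta(Y_{IJ})\le k$ with $k\ge\Gamma^{5p+5}$. Then each off-diagonal child $Y'$ satisfies $\Phi_{2^{-q}\theta}(Y')\le5k$.*

*Proof.* Divide all matrices by $\theta$, and write $\Phi=\Phi_1$, $\psi(x)=(x^q-\mathrm i)^{-1}$ and $\phi(x)=\min(1,|x|)$.

*Step 1: a light cut exists.* Apply Lemma S1.3 with $\epsilon=\Gamma^{-5}$. Write $\mathbf Z=\mathbf S+\mathbf L$ and $\mathbf W=\mathbf Y-\mathbf Z$. By (3) and the stopping rule, $\|\mathbf W\|\le\Gamma^{-3}$. Also $4q\operatorname{rank}\mathbf L\le k\Gamma^{-4}$. Weyl's inequalities give

$$
\Phi(\mathbf Y)\le2k,\qquad \Phi(\mathbf Z)\le4^q(2k+N\Gamma^{-6q})\le3\cdot4^qk,\qquad \Phi(\mathbf S)\le4^{q+1}k.
$$

Apply Lemma S2.1 to $X=\mathbf S^q$. The expectation of $\varsigma$ is at most $Cq\epsilon\,\Phi(\mathbf S)$. Hence some cut with at least $s/3$ nodes on each side has weight at most $k\Gamma^{-4}$ for $\psi(\mathbf S)$.

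The matrix $\mathbf Z^q-\mathbf S^q$ has rank at most $q\operatorname{rank}\mathbf L$. So does $\psi(\mathbf Z)-\psi(\mathbf S)$, whose norm is at most two. Thus $\|\psi(\mathbf Z)-\psi(\mathbf S)\|_F^2\le k\Gamma^{-4}$.

Let $(x_a,e_a)$ and $(y_b,f_b)$ be the orthonormal eigenpairs of $\mathbf Y$ and $\mathbf Z$. Then

$$
e_a^\top\{\psi(\mathbf Y)-\psi(\mathbf Z)\}f_b=\frac{\psi(x_a)-\psi(y_b)}{x_a-y_b}\,e_a^\top\mathbf Wf_b ,
$$

with value zero when $x_a=y_b$. Since $|\psi'|\le q\phi^{q-1}$,

$$
\|\psi(\mathbf Y)-\psi(\mathbf Z)\|_F^2\le q^2\|\mathbf W\|^2\Big\{\sum_a\phi(x_a)^{2q-2}+\sum_b\phi(y_b)^{2q-2}\Big\}.
$$

By Hölder's inequality each sum is at most $N^{1/q}\cdot3\cdot4^qk$. As $N^{1/q}\le\Gamma$, the right side is at most $k\Gamma^{-4}$.

By the triangle inequality, the cut has weight at most $9k\Gamma^{-4}$ for $\psi(\mathbf Y)$. The cut found by the algorithm therefore has weight $\omega\le Ck\Gamma^{-4}\log N$.

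*Step 2: a light cut lowers the spectrum.* Let $\Pi$ be the coordinate projection onto one side of the computed cut, and put $X=\Pi\mathbf Y-\mathbf Y\Pi$. Up to sign, $Y'$ is a submatrix of $X$. In the eigenbasis of $\mathbf Y$,

$$
X_{ab}=\Pi_{ab}(x_b-x_a),\qquad \sum_{a,b}\Pi_{ab}^2|\psi(x_a)-\psi(x_b)|^2=2\omega .
$$

Fix $0<u\le1$. Split the entries into three matrices according to whether $\max(|x_a|,|x_b|)$ exceeds one, is at most $u$, or lies in $(u,1]$. The first matrix has rank at most $4k$. The second is a commutator of two compressions and has norm at most $2u$. For entries of the third, because $q$ is odd,

$$
|\psi(x_a)-\psi(x_b)|\ge\tfrac12|x_a^q-x_b^q|\ge\tfrac14u^{q-1}|x_a-x_b|.
$$

Its squared Frobenius norm is therefore at most $32\omega u^{2-2q}$. Consequently $Y'$ has at most $4k+32\omega u^{-2q}$ singular values above $3u$. Taking $3u=2^{-q}y^{1/(2q)}$, and bounding the count by $N$ for $y\le1/N$, we get

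$$
\Phi_{2^{-q}}(Y')=\int_0^1\#\{l:(2^q\sigma_l(Y'))^{2q}>y\}\,dy\le1+4k+32\cdot9^q\,\Gamma^2\omega\log N\le5k. \qquad∎
$$

*Proof of Proposition 5.1.* A diagonal child has at most three quarters of the size of its parent. A path in the recursion thus has at most $\log_{4/3}N$ diagonal steps. It has at most $q^2+1$ off-diagonal steps, because splitting requires $\theta\ge1$. A node lies in at most one child of each kind, so a block containing it is determined by the sequence of kinds. There are $\exp\{O(q^2\log\log N)\}\le\Delta$ such sequences.

Initially $\Phi_N(Y)\le\|Y\|_F^2/N^2\le1$. By Lemma S2.2 and induction, a block reached after $j$ off-diagonal steps has $\Phi_\theta(Y_{IJ})\le5^j\Gamma^{5p+5}\le k_*$. Hence $\sigma_{k_*+1}(Y_{IJ})<\theta$. A terminal block has rank at most one or has $\theta<\Gamma^3\zeta_s$, and (3) completes the proof. ∎

## S3 The spectral tail

Put $C_1=6\sqrt p$. Let $\ell\le\ell_0$ and $t\ge\ell$ satisfy $\lambda\ell/t\ge N^{-10}$. A *family of type $(\ell,t,a,b)$* in a block is a set of points, called sites, with the following properties.

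- The sites are at least $\ell$ apart.
- Each site has its own $a\ge1$ rows and $b\ge1$ columns of the block, all within $C_1\ell$ of it.
- These nodes have heights at most $C_1t$. Unless $t=\ell$, they also have heights at least $t$.

For a nonempty family, $C_1t\ge e^{-r}$, so (S1) gives

$$
\lambda\ell/t\le C,\qquad \min(t,\ell_0)/\ell\le CN^{10}. \tag{S2}
$$

The next lemma says that many sites force many large singular values, however few nodes each site has.

**Lemma S3.1 (Large families are visible).** *Suppose $\sigma_{k_*+1}(P_{IJ})\le\theta$ with $\theta\ge1$. A family of type $(\ell,t,a,b)$ with $M$ sites satisfies*

$$
M\le\Delta^C\qquad\text{or}\qquad(\lambda\ell/t)\,M\sqrt{ab}\le\Delta^C\theta .
$$

*Proof.* Write $k=k_*$ and restrict attention to the $Ma$ rows and $Mb$ columns of the family. Assume that $M$ exceeds a sufficiently large power of $\Delta$. Let $\kappa$ be a power of $\Delta$ to be chosen in Step 5; no constant in Steps 1 to 4 depends on it. Put

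$$
\tau=\frac{\kappa\Delta\theta}{M\sqrt{ab}}\ge\frac1N .
$$

It suffices to show that $\lambda\ell/t\le\Delta^C\tau$. By (S2) we may assume $\tau\le\Delta^{-2}$.

*Step 1: a low-rank fit to most entries.* Choose $L$ of rank at most $k$ with $\|P-L\|\le\theta$. On each smooth block from Lemma S1.2, $\|P-L\|_F^2\le C(k+D)\theta^2$. Call an entry bad if $|P_{ij}-L_{ij}|>\tau$. By Markov's inequality, the fraction of bad entries is at most $C/\kappa$.

If more than a fraction $\kappa^{-1/2}$ of a column is bad, declare the whole column bad. Among the other columns of $L$, choose a basis of maximal volume, with indices $j_l$. By Cramer's rule, each of these other columns is a combination of the basis with coefficients $c_{lj}\in[-1,1]$. If a row has a bad entry in a basis column, declare the whole row bad. The bad fraction is now at most $Ck\kappa^{-1/2}$. On the remaining, good, entries,

$$
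\widetilde L_{ij}=\sum_lc_{lj}P_{ij_l}\qquad\text{satisfies}\qquad|\widetilde L_{ij}-P_{ij}|\le(k+1)\tau .
$$

*Step 2: removal of the link.* Classify the rows by the integers $\lfloor k\Delta\eta_{ij_l}\rfloor$. To count the classes, write $\eta_{ij}=\alpha_i'+\beta_j'-\lambda d(z_i,w_j)/2$ and put $y_i=\exp(2\alpha_i'/\lambda)$. For a given column and threshold there is a number $h>0$ such that $\eta_{ij}$ is at least the threshold exactly when

$$
hy_i\ge1\qquad\text{and}\qquad2hy_i\cosh d(z_i,w_j)\le h^2y_i^2+1 .
$$

Here $\cosh d(z_i,w_j)$ is linear in the $p+1$ hyperboloid coordinates of $z_i$. Warren's bound gives at most $(Ck^2\Delta)^{p+2}\le\Delta^C$ classes. Let $I'$ be the largest.

Since $H$ is 1-Lipschitz, each column of $\widetilde L$ varies by at most $1/\Delta$ on $I'$. Suppose column $j$ has a good entry in $I'$. Let $f_j$ be the Taylor polynomial of $H^{-1}$ of degree $e_0=\lceil2(\log N)^{1/6}\rceil$ at the value of $P$ in that entry. The inverse link is holomorphic near $H([-3B,3B])$. So the Taylor error at $\widetilde L_{ij}$ is at most $(C/\Delta)^{e_0+1}\le1/N$ for all $i\in I'$.

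Set $L'_{ij}=f_j(\widetilde L_{ij})$ for these columns, and $L'_{ij}=0$ for the rest. Then

$$
|L'_{ij}-\eta_{ij}|\le Ck\tau\quad\text{on good entries with } i\in I'. \tag{S3}
$$

The columns of $L'$ are polynomials of degree at most $e_0$ in at most $k$ fixed vectors. Hence $\operatorname{rank}L'<K:=(k+1)^{e_0}+1\le\Delta^C$.

By averaging, at least $M\Delta^{-C}$ sites have at least $a\Delta^{-C}$ rows in $I'$. Keep only these sites and their rows in $I'$.

*Step 3: separated clusters.* If $\mathsf B$ is a smallest ball containing $u\ge2$ points of a finite set, then $T\mathsf B$ contains at most $(CT)^pu$ of them. Take $T=C'K^2$ for a large constant $C'$. Repeatedly choose a smallest ball $\mathsf B_\mu$ containing $u$ remaining sites, call these sites cluster $\mu$, and delete all sites in $T\mathsf B_\mu$. This produces $K$ clusters for some $u\ge M\Delta^{-C}$.

Fix a cluster and a large constant $T_0$. Take a smallest ball containing a sufficiently small constant fraction of its sites. Let its center be $\xi$ and its radius $\rho$, and call these sites $U_\mu$. At least half of the cluster lies at distance at least $T_0\rho$ from $\xi$. Because $M$ is large and the sites are $\ell$-separated, $\rho$ and all radii of the balls $\mathsf B_\mu$ exceed $C_1\ell$. There are two cases.

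(a) A quarter of the cluster lies at distance at least $T_0\max(\rho,t)$ from $\xi$. Call these sites $V_\mu$, and put $\delta_\mu=1$.

(b) Otherwise a quarter lies at distances in $[T_0\rho,T_0t)$, and in particular $t>\ell$. By (S2), these distances occupy $O(\log N)$ dyadic ranges. So for some $\varrho\in[T_0\rho,T_0t]$, at least $cu/\log N$ sites lie in one ball of radius $\varrho/T_0$, at distances in $[\varrho,2\varrho]$ from $\xi$. Call these sites $V_\mu$, and put $\delta_\mu=\varrho/(T_0t)$.

In both cases $\ell/t\le\delta_\mu\le1$.

*Step 4: a diagonally dominant matrix.* Choose any row $z_\mu$ and column $w_\mu$ from $U_\mu$, and any row $z_\mu'$ and column $w_\mu'$ from $V_\mu$. Define

$$
F_{\mu\nu}=g(z_\mu,w_\nu')+g(z_\mu',w_\nu)-g(z_\mu,w_\nu)-g(z_\mu',w_\nu').
$$

We claim that

$$
F_{\mu\mu}\ge\delta_\mu,\qquad |F_{\mu\nu}|\le\frac{\sqrt{\delta_\mu\delta_\nu}}{4K}\quad(\mu\ne\nu). \tag{S4}
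$$

In case (a), the inequalities $|x-y|\le e^{g(x,y)}\le|x-y|+t_y$ give

$$
e^{F_{\mu\mu}}\ge\frac{|z_\mu'-\xi|\,|w_\mu'-\xi|}{C\max(\rho,t)\max(|z_\mu'-\xi|,|w_\mu'-\xi|)}\ge\frac{T_0-1}{C},
$$

with $C$ independent of $T_0$. So $F_{\mu\mu}\ge1$ for large $T_0$.

In case (b), the heights lie in $[t,C_1t]$. The distances $d(z_\mu,w_\mu)$ and $d(z_\mu',w_\mu')$ are at most $4\delta_\mu$. By concavity, for large $T_0$ the other two distances are at least

$$
2\operatorname{arsinh}\frac{T_0\delta_\mu}{4C_1}\ge2\delta_\mu\operatorname{arsinh}\frac{T_0}{4C_1}\ge5\delta_\mu .
$$

The heights cancel in $F_{\mu\mu}$, which is half the corresponding combination of distances. Hence $F_{\mu\mu}\ge\delta_\mu$.

Now let $\mu<\nu$, and let $\Lambda$ be the radius of $T\mathsf B_\mu$. Direct differentiation gives

$$
|\nabla_xg|\le\frac C{|x-\bar y|},\qquad\|\nabla_x\nabla_yg\|\le\frac{C}{|x-y|\,|x-\bar y|}.
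$$

The segment $[z_\mu,z_\mu']$ lies in $2\mathsf B_\mu$, at distance at least $3\Lambda/4$ from $w_\nu$ and $w_\nu'$. If $|w_\nu-w_\nu'|\le\Lambda/4$, integrate the second bound over both segments. Otherwise integrate the first bound over $[z_\mu,z_\mu']$. In either case $|x-y|\ge\Lambda/2$ and $|x-\bar y|\ge c(\Lambda+t)$ throughout, so

$$
|F_{\mu\nu}|\le C\,\frac{|z_\mu-z_\mu'|}{\Lambda+t}\min\Big(1,\frac{|w_\nu-w_\nu'|}\Lambda\Big).
$$

By construction,

$$
|z_\mu-z_\mu'|\le4\Lambda/T,\qquad \min(1,|z_\mu-z_\mu'|/t)\le C\delta_\mu,\qquad \min(1,|w_\nu-w_\nu'|/t)\le C\delta_\nu.
$$

Therefore $|F_{\mu\nu}|\le C\min(\delta_\mu,\delta_\nu/T)\le C\sqrt{\delta_\mu\delta_\nu/T}$. The symmetry of $g$ gives the same bound for $F_{\nu\mu}$. This proves (S4) for large $C'$.

*Step 5: conclusion.* Choose the $4K$ nodes independently and uniformly from their sets. Each set contains a fraction at least $\Delta^{-C}$ of the rows or columns of the original family. The probability that any of the $4K^2$ entries is bad is thus at most $\Delta^C\kappa^{-1/2}$. Choose $\kappa$ to make this less than one, and fix a selection with no bad entry.

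The double differences of $-L'$ at these nodes form a singular $K\times K$ matrix. Main effects cancel in double differences, so by (S3) this matrix is entrywise within $Ck\tau$ of $\lambda F$. Divide its $(\mu,\nu)$ entry by $\lambda\sqrt{\delta_\mu\delta_\nu}$, which is at least $\lambda\ell/t$. If $Ck\tau\le(\lambda\ell/t)/(4K)$, the result is strictly diagonally dominant by (S4), a contradiction. Hence $\lambda\ell/t\le CKk\tau\le\Delta^C\tau$. ∎

Weyl's inequalities give, for any three matrices,

$$
\mathcal E_\theta(L+S+E)\le\theta^2\operatorname{rank}L+4\theta\|S\|_*+4\|E\|_F^2. \tag{S5}
$$

*Proof of Proposition 5.2.* Use nested grids of half-open cubes with sides $\ell=\ell_0,\ell_0/2,\ldots$, aligned with the boundary. Define $P^{(\ell)}$ on the block by replacing $g$ with $g_\ell$ whenever the cubes of side $\ell$ containing $z_i$ and $w_j$ touch or coincide.

Stop at the first scale with $\lambda\ell e^r\le N^{-10}$. There $P^{(\ell)}$ is entrywise within $N^{-10}$ of $P$. Since $\lambda\ell_0e^r\le2Be^{2r}$, there are $O(r+\log N)$ scales. At the top scale all occupied cubes touch, and Lemma S1.1 splits $P^{(\ell_0)}$ into $O(1)$ smooth blocks.

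The difference $P^{(\ell)}-P^{(2\ell)}$ is a sum of pieces, one for each pair of a row cube and a column cube whose parents touch or coincide. Assign to the pair a number $t\in\{\ell,2\ell,4\ell,\ldots\}$ such that its heights are at most $6t$, and at least $t$ unless $t=\ell$. On the piece, the exponentials of the two kernels differ by at most $2\ell$ and are both at least $t$. Its entries are therefore at most $2\lambda\ell/t$ in absolute value.

Put the pieces with $\lambda\ell/t<N^{-10}$ into an error matrix $E$. For every other piece, cover its rows by $O(1)$ balls of radius $\ell/C_0$ centered at positions. By Lemma S1.1, the piece is entrywise within $2N^{-10}$ of a matrix of rank at most $CD$. Replace it by that matrix and add the error to $E$. Treat the top-scale approximation and the final remainder in the same way. As $r\le N$, we have $\|E\|_F\le1$.

Classify the remaining nonempty pieces by $\ell$, by $t$, by the offset between the two cubes, and by the dyadic ranges $[a,2a)$ and $[b,2b)$ of their numbers of rows and columns. By (S2), there are $O\{(r+\log N)\log^3N\}$ classes. A class with $M$ pieces yields a family of type $(\ell,t,a,b)$ whose sites are the centers of the row cubes. By Lemma S3.1, either the class has total rank at most $\Delta^C$, or it has total nuclear norm at most

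$$
C\sqrt D\,(\lambda\ell/t)\,M\sqrt{ab}\le\Delta^C\theta .
$$

Sum over the classes and apply (S5). ∎

## S4 Risk bounds

*Proof of Theorem 5.1.* For bounded $N$ the claim is trivial. By Proposition 5.1 the algorithm visits at most $N\Delta$ blocks, so its running time is polynomial.

For fixed unit vectors, Hoeffding's inequality gives $\Pr\{x^\top(Y-P)y>h\}\le e^{-2h^2}$. Take a union bound over blocks and over $1/4$-nets of their unit spheres. There are at most $(9N)^s$ choices for each pair of block dimensions. With probability at least $1-N^{-10}$, every block therefore satisfies

$$
\|(Y-P)_{IJ}\|\le4\sqrt{s\log N}.
$$

Replace $P$ by a regular matrix within Frobenius distance one. Then (3) holds. This event covers all blocks, including those chosen from the data.

Consider a terminal block, and suppose thresholding keeps $j$ components. By (3), the first $j$ singular values of $P_{IJ}$ are at least $\zeta_s/2$, and the rest are at most $3\zeta_s/2$. Before clipping, the estimate differs from the rank-$j$ truncation of $P_{IJ}$ by a matrix of rank at most $2j$ and norm at most $3\zeta_s$. Hence

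$$
\|(\widehat P-P)_{IJ}\|_F^2\le C\,\mathcal E_{\zeta_s}(P_{IJ}).
$$

If $R\le N$, Propositions 5.1 and 5.2 with $\theta=2\Gamma^3\zeta_s$ bound the right side by $\Delta^CRs$. For every $R$, Lemma S1.2 with $\kappa=\sqrt{\min(|I|,|J|)}$ and (S5) bound it by $\Delta^Cs\sqrt{\min(n,m)}$. The terminal blocks partition the array, and their sizes sum to at most $N\Delta$. This proves the bound for $\widehat P$.

The clipped inverse link is Lipschitz, and removing row and column means is an orthogonal projection. The bound for $\widehat{\mathcal H}$ follows, as in You (2026, Corollary 6.1). ∎

*Proof of Proposition 5.3.* The lower bound is Assouad's lemma for the submodel $\lambda=0$, $\beta=0$, $\alpha_i=\pm n^{-1/2}$.

For the upper bound we construct an entrywise $C/n$-net. If $0<r<1/n$, dilate the tangent coordinates at $o$ by $1/(nr)$ and divide $\lambda$ by the same factor. This changes $\eta$ by $O(n^{-2})$. If $r=0$ or $\lambda<1/(nR)$, set $\lambda=0$. Otherwise $\lambda\in[1/(nR),Bn]$, and we round it down to a power of $1+1/n$. This leaves $O(n^2)$ values.

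For each value, the integers $\lfloor n\lambda d(z_i,w_j)\rfloor$ are determined by the signs of $O(n^3)$ quadratic polynomials in the $2n(p+1)$ hyperboloid coordinates. Warren's bound gives $e^{O(n\log n)}$ patterns. The main effects in the distance form are bounded by $2B$, so rounding them to multiples of $1/n$ gives $e^{O(n\log n)}$ choices. Least squares over the resulting net has expected squared Frobenius error $O(n\log n)$, by the standard bound for a finite class with sub-Gaussian noise. ∎

## S5 Reduction from planted clique

*Proof of Theorem 5.2.* The classes $\mathcal P(R)$ increase with $R$, so we may assume $a\le1/2$ and $\delta<1/2$. Suppose the estimator exists. Put $\varepsilon=\delta/3$ and $\pi_0=v^{-1/2-\varepsilon}$. All probabilities below can be computed to a precision that changes total variation by $o(1)$.

*Step 1: the input.* Start from an instance with clique size $\lceil v^{1/2-\varepsilon/2}\rceil$. Keep each vertex with probability $v\pi_0/\lceil v^{1/2-\varepsilon/2}\rceil$, and resample all edges at the other vertices. The null law is unchanged. By Poisson approximation, the planted law is now within $o(1)$ of the law in which each vertex joins the clique independently with probability $\pi_0$. Let $s=\lfloor v/2\rfloor$, and let $X$ be the $s\times s$ adjacency matrix between two fixed disjoint vertex sets.

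*Step 2: a prior on the model.* Set

$$
U=\lceil s^{(1+\varepsilon)/(2a)-1}\rceil,\quad n=Us,\quad R=n^a,\quad\lambda=B/R,\quad\pi=\pi_0/4,\quad k=\lfloor1/(2\pi)\rfloor .
$$

Thus $R\asymp s^{(1+\varepsilon)/2}$. Divide the nodes into $U$ cells, each with $s$ rows and $s$ columns. Independently, each node receives each label $l\in\{1,\ldots,k\}$ with probability $\pi$, and label $0$ otherwise.

Put $h=n^{-5}$ and work in $\mathbb H^2\subseteq\mathbb H^p$. In cell $u$, place label $0$ at $(u/U,h)$ and label $l\ge1$ at $(u/U+lh^2,e^{-R/2})$. All depths are at most $R$ for large $n$. Let

$$
\eta_{ij}=\lambda\{\log h-g(z_i,w_j)\}.
$$

By (1), this is a HELPI predictor with main effects of size $O(\lambda\log n)$, so it satisfies (2). Up to errors $O(n^{-4})$, its entries are as follows.

| Row and column | $\eta_{ij}$ |
|---|---|
| Different cells | $O(\lambda\log n)$, depending only on the cells |
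| Same cell, at least one label $0$ | $0$ |
| Same cell, different nonzero labels | $O(\lambda\log n)$, depending only on the labels |
| Same cell, same nonzero label | $\eta_*=B/2-5\lambda\log n$ |

Dropping these errors changes the law of $Y$ by $o(1)$, so we simulate the model in the table.

*Step 3: simulation.* Choose a cell $u$ and a label $l\ge1$ uniformly. Generate the labels in the other cells and all entries outside the diagonal block of cell $u$. Identify the rows and columns of cell $u$ with those of $X$.

Call a node of this cell *unresolved* if its label is $0$ or $l$. Generate the set of unresolved nodes, the labels of the resolved nodes, and the entries between resolved nodes. The entries joining an unresolved node to the resolved nodes have a product law, which is $Q_0$ for label $0$ and $Q_1$ for label $l$. Draw them from the mixture of these laws prescribed by the prior.

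Given everything generated so far, the unresolved nodes have label $l$ independently, with computable posterior probabilities

$$
\pi_i\le\frac{\pi}{1-k\pi}\,\frac{dQ_1}{dQ_0}\le2\pi\,\frac{dQ_1}{dQ_0}.
$$

The log likelihood ratio is a sum of at most $s$ independent terms of size $O(\lambda\log n)$. Under either law its mean is $O(s\lambda^2\log^2n)=O(s^{-\varepsilon}\log^2n)$. By Hoeffding's inequality, with probability $1-o(1)$ all the ratios are at most two. Then $\pi_i\le\pi_0$ for every unresolved node.

Mark each unresolved node independently with probability $\min(1,\pi_i/\pi_0)$. For a marked row and a marked column, copy $X_{ij}$ with probability $2H(\eta_*)-1$. Fill all other entries between unresolved nodes with fair coins.

Under the planted law, give label $l$ to the marked clique vertices and label $0$ to the other unresolved nodes. These labels have exactly the posterior probabilities $\pi_i$. Given the labels, the entries between unresolved nodes are independent. Their mean is $H(\eta_*)$ if both labels equal $l$, and $1/2$ otherwise. Thus, up to $o(1)$ in total variation, the labels and data have the law of Step 2 and are independent of $(u,l)$.

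*Step 4: the test.* Apply the estimator to the simulated array. In each row of cell $u$, flag the columns of the cell whose estimated probability exceeds $\{1/2+H(B/2)\}/2$. If there are at least $L=\lceil3\log_2s\rceil$ flagged columns, draw $L$ of them at random. Report a planted clique if, for some row, the drawn columns have at least $L$ common neighbors in $X$.

Under the null, $X$ contains an $L\times L$ block of ones with probability at most $s^{2L}2^{-L^2}=o(1)$.

Under the law of Step 2, the expected squared error on the rows of cell $u$ with label $l$ is at most

$$
\frac{n^{1+a-\delta}}{Uk}\le Cn^{a-\delta}s\pi\le Cn^{-\delta/2}(s\pi)^2 .
$$

With probability $1-o(1)$, this error is at most $n^{-\delta/4}(s\pi)^2$, and the cell has $(1+o(1))s\pi$ rows and as many columns with label $l$. Each wrong flag decision costs a constant in squared error. So in some row with label $l$, the flagged set differs from the set of columns with label $l$ in $O(n^{-\delta/4}s\pi)$ places. The $L$ columns drawn for this row all belong to the clique with probability $1-o(1)$, and the test then reports a clique. By Step 3 the same holds for the simulated array under the planted law. This contradicts Assumption 5.1.

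Finally, with probability $1-o(1)$, all row and column means of $\eta$ are $o(1)$. Then $\mathcal H_{ij}=\eta_{ij}+o(1)$ uniformly. The same test applies to an estimator of $\mathcal H$, with flagging threshold $B/4$. ∎

## References

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43, 177–214.

Gavish, M. and Coifman, R. R. (2012). Sampling, denoising and compression of matrices by coherent matrix organization. *Applied and Computational Harmonic Analysis* 33, 354–369.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics* 73, 325–348.

Hackbusch, W. (1999). A sparse matrix arithmetic based on H-matrices. Part I. *Computing* 62, 89–108.

Har-Peled, S. (2011). A simple proof of the existence of a planar separator. arXiv:1105.0103.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association* 97, 1090–1098.

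Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances in metric measure spaces. arXiv:2606.18301.

Jeon, M., Jin, I. H., Schweinberger, M. and Baugh, S. (2021). Mapping unobserved item–respondent interactions: A latent space item response model with interaction map. *Psychometrika* 86, 378–403.

Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? arXiv:2303.00252.

Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 787–832.

Li, J., Xu, G. and Zhu, J. (2023). Hyperbolic network latent space model with learnable curvature. arXiv:2312.05319.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics* 52. arXiv:2308.15728.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research* 21(4), 1–67.

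Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316, 573–577.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *International Conference on Machine Learning*.

You, K. (2026). Hyperbolic latent position models for hierarchical bipartite data. arXiv:2608.13713.

Yu, C. D., Levitt, J., Reiz, S. and Biros, G. (2017). Geometry-oblivious FMM for compressing dense SPD matrices. *Proceedings of SC17*.
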